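# Order invariance under unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual forecasts repeated trials on finite state spaces. Her beliefs are consistent across levels of awareness, and no fully described state has positive prior probability. We require that, on every state space she might use, her forecasts ignore the order of past observations. If every pattern of discoveries and repetitions is possible, then either her beliefs about this pattern are exchangeable, or her forecasts of it are linear once enough distinct states have appeared. In the latter case the probability of a discovery depends only on the date. If instead no state ever recurs, then she is Bayesian or she stops learning at a fixed date. In both cases, conditional exchangeability forces the first alternative. Finally, a sequence without repetitions is exchangeable if and only if its subsequence in every conceivable event is conditionally exchangeable.

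## 1 Introduction

Models of learning usually start from a prior over the law of an i.i.d. process. By de Finetti's theorem, this amounts to assuming that samples that differ only in order are equally likely. A much weaker requirement is that such samples lead to the same forecast. On a fixed state space, any function of the observed counts meets it.

An individual whose awareness may grow has no fixed state space. Grant, Meneghel, and Tourky [2018] therefore impose order invariance on each of the state spaces she comes to use. Together with four other axioms, it yields the Dirichlet rule (their Theorem 4.1). One of these axioms makes updating linear. In the resulting rule, the weight left for new states depends only on the date. An individual who has been surprised at every trial expects no more surprises than one who has always seen the same thing.

This raises two questions. Which ways of learning are order invariant at every level of awareness, when no functional form is imposed? And can an individual learn about the extent of her own unawareness without having a prior?

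We consider one belief at a time. We assume that no fully described state has positive prior probability, and we require order invariance on every finite state space the individual might use. The results are as follows.

1. *Recurring states.* Suppose that every pattern of discoveries and repetitions is possible. If beliefs about the pattern of the first $t$ trials are not exchangeable, then forecasts of the pattern are linear whenever at least $2t^2$ distinct states have appeared (Theorem 4.1). Hence an individual who keeps learning about the chance of a discovery has exchangeable beliefs about the pattern. If she also treats new states symmetrically, she is Bayesian.

2. *States that never recur.* If no two trials agree in every detail, she is Bayesian or, from a fixed date on, she ignores all evidence (Theorem 4.3).

3. *Conditional exchangeability.* Grant, Meneghel, and Tourky use this weakening of exchangeability to allow for non-stationary processes. In both of the cases above, adding it forces the exchangeable alternative (Theorem 4.4).

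4. *Unnoticed trials.* Suppose that an unaware observer misses the trials that fall outside the event she can conceive. A sequence without repetitions is conditionally exchangeable for all such observers if and only if it is exchangeable (Theorem 5.1). This result does not use order invariance.

The first two results assume neither stationarity nor a martingale property.

The paper draws on three literatures. The first is on growing awareness, following Karni and Vierø [2013, 2017]. Zabell [1992] and Schipper [2024] describe beliefs about novelty by the exchangeable partitions of Kingman [1978] and Pitman [1995]. They postulate symmetry of the probabilities of patterns, or of bets on them. Here that symmetry is a conclusion.

The second characterizes exchangeability through forecasts. Fortini, Ladelli, and Regazzini [2000] show that it is equivalent to order invariance together with symmetry of the forecast of the next two trials. Lee, Quintana, Müller, and Trippa [2013] give the counterpart for species sampling. The closest earlier result is Corollary 3.7 of Fortini, Petrone, and Sporysheva [2018]. It states that a conditionally exchangeable sequence is exchangeable if its forecast given $X_1\in A_1,\dots,X_n\in A_n$ is symmetric in arbitrary, possibly overlapping, events $A_i$. We use only samples recorded in a single state space, and Theorems 4.1 and 4.3 do without conditional exchangeability. Coarse descriptions can hide asymmetries: Tripathi [2023] shows that a sequence need not be exchangeable even if all its two-colorings are.

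The third concerns conditional exchangeability itself [Kallenberg, 1988; Berti, Pratelli, and Rigo, 2004], which now supports inference without a prior [Fong, Holmes, and Walker, 2023]. Kallenberg proves that it reduces to exchangeability under stationarity. Theorem 5.1 reaches the same conclusion with restrictions of the state space in place of shifts of time.

Section 2 describes states and discoveries. Section 3 states the axioms and gives examples. Section 4 contains the main results, Section 5 treats unnoticed trials, and Section 6 discusses interpretation and scope. The proofs are in the Appendix.

## 2 The discovery process

### 2.1 Conceivable events and state spaces

Let $\mathbb X$ be a standard Borel space of fully described states. Fix successively finer finite Borel partitions $\mathscr P_1,\mathscr P_2,\dots$ of $\mathbb X$ that separate points. They generate the Borel σ-algebra. An event is *conceivable* if it is a union of cells of some $\mathscr P_m$. A function is *simple* if it is constant on the cells of some $\mathscr P_m$. A *state space* is a finite partition $S$ of $\mathbb X$ into conceivable events.

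For example, take $\mathbb X=\mathbb C^{\mathbb A}$, where $\mathbb A$ and $\mathbb C$ are countably infinite sets of actions and consequences. Let $\mathscr P_m$ report, for each of the first $m$ actions, whether it yields one of the first $m$ consequences and, if so, which one. The conceivable events are those that can be described by naming finitely many actions and consequences.

The individual's *belief* is the law $\mathbb P$ of a sequence $X=(X_1,X_2,\dots)$ in $\mathbb X$. When her state space is $S$, she observes the cell of $S$ that contains each $X_i$. Her *forecast* after a sample $(s_1,\dots,s_t)\in S^t$ of positive probability is
$$\mathbb P[X_{t+1}\in s\mid X_1\in s_1,\dots,X_t\in s_t],\qquad s\in S.$$
Using one law for all $S$ expresses consistency across levels of awareness: refining the state space leaves the probabilities of old events unchanged. We call the individual *Bayesian* if $X$ is exchangeable.

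**Definition 2.1.** A sequence $X$ is *conditionally exchangeable* if $(X_1,\dots,X_n,X_{n+1})$ and $(X_1,\dots,X_n,X_{n+2})$ have the same law for every $n\ge0$.

Equivalently, $\mathbb E[g(X_{n+1})\mid X_1,\dots,X_n]$ is a martingale for every bounded measurable $g$ [Kallenberg, 1988, Proposition 2.2].

### 2.2 Discoveries and repetitions

The *pattern* $\Pi_t$ of the first $t$ trials is the partition of $\{1,\dots,t\}$ that puts $i$ and $j$ in the same block when $X_i=X_j$. We write $X_J$ for the common state of a block $J$, and $P(\pi)=\mathbb P[\Pi_t=\pi]$. A trial is a *discovery* if its state has not occurred before.

We call $\Pi_t$ *exchangeable* if $P(\pi)$ depends only on the sizes of the blocks of $\pi$. We call $\Pi$ exchangeable if every $\Pi_t$ is.

## 3 The inference problem

### 3.1 Axioms

The first two axioms are used throughout Section 4.

**Axiom 1** (UNFORESEEABILITY). $\mathbb P[X_t=x]=0$ for every $t$ and every $x\in\mathbb X$.

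**Axiom 2** (INVARIANCE). On every state space, two samples of positive probability that differ only in order yield the same forecast.

The next two are used only where stated. They are analogues of the axioms with the same names in Grant, Meneghel, and Tourky [2018].

**Axiom 3** (RESPONSIVENESS). Every pattern has positive probability.

**Axiom 4** (SYMMETRIC TREATMENT). The distinct states, listed in order of discovery, are i.i.d. draws from a nonatomic law $\nu$, independently of $\Pi$.

Axiom 3 says that, after any pattern, each state already seen may recur and a new one may appear. Axiom 4 places no restriction on the law of the pattern.

Axiom 2 compares samples within one state space. A finer description of the past may be informative and may change the forecast. The axiom therefore differs from the sufficientness postulate of Johnson [1932], which rules out such information.

### 3.2 Examples of invariant beliefs

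Every Bayesian satisfies Axiom 2. A second family consists of the *linear* beliefs. Draw $X_1$ from a nonatomic $\nu$, choose any numbers $0<\beta_T<1/T$, and set
$$\mathbb P[X_{T+1}\in\cdot\mid X_1,\dots,X_T]=\beta_T\sum_{i=1}^T\delta_{X_i}+(1-T\beta_T)\,\nu .$$
On any state space, the forecast of a cell $s$ that has occurred $n_s$ times is
$$\beta_Tn_s+(1-T\beta_T)\,\nu(s).\tag{1}$$
Thus Axioms 1–4 hold. The choice $\beta_T=1/(\alpha+T)$ gives the Dirichlet rule, which is exchangeable [Blackwell and MacQueen, 1973]. No other choice makes (1) a martingale, so no other choice is Bayesian. When $T\beta_T$ is constant, we obtain the model of Simon [1955].

Two modifications explain the form of the main theorem.

**Example 3.1.** Follow a Bayesian belief satisfying Axioms 3 and 4 for $t-1$ trials. Forecast trial $t$ by arbitrary positive probabilities that depend on the block sizes, drawing a new state from $\nu$. Use a linear rule afterwards. Axiom 2 holds for samples shorter than $t$ by exchangeability, and for the others by (1).

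**Example 3.2.** Use a linear rule, but change the probability of a discovery arbitrarily for as long as only one state has appeared. A constant sample has only one order, and after any other sample the forecast is (1). So Axiom 2 holds, although nonlinear forecasts can occur at arbitrarily late dates.

## 4 Properties of invariant beliefs

### 4.1 Recurring states

Our main result says that a single departure from exchangeability determines the form of all forecasts made after sufficiently varied experience.

**Theorem 4.1.** *Suppose that Axioms 1–3 hold and that $\Pi_t$ is not exchangeable. Then there are numbers $\beta_T$ with the following property. For every $T$, every pattern $\pi$ of $T$ trials with at least $2t^2$ blocks, and every block $J$ of $\pi$,*
$$\mathbb P[X_{T+1}=X_J\mid\Pi_T=\pi]=\beta_T|J|.$$
*In particular, the probability of a discovery after any such pattern is $1-T\beta_T$.*

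To see the mechanism, suppose that the patterns $\{12\}\{3\}$ and $\{13\}\{2\}$ have different probabilities, and that Axiom 4 holds. After the coarse samples $(s,s,s')$ and $(s,s',s)$, the individual then assigns different probabilities to the two occurrences of $s$ being the same state. Her forecasts must nevertheless agree. So whether they were the same state must be irrelevant to the future. The proof shows that any asymmetry creates an irrelevance of this kind, and that it spreads to all patterns with many blocks.

Example 3.1 shows that the threshold must grow with $t$. Example 3.2 shows that it must count distinct states rather than trials. We do not claim that $2t^2$ is optimal.

Say that the individual *keeps learning about her unawareness* if, for every $K$, there are two patterns of equal length, each with at least $K$ blocks, after which her probabilities of a discovery differ. This holds, for instance, if at each date that probability is strictly increasing in the number of past discoveries.

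**Corollary 4.2.** *Suppose that Axioms 1–3 hold.*

1. *If the individual keeps learning about her unawareness, then $\Pi$ is exchangeable. If Axiom 4 also holds, she is Bayesian.*
2. *If Axiom 4 holds and she is not Bayesian, then there is $K$ such that, on every state space, her forecast is (1) after every sample of positive probability that contains at least $K$ distinct cells.*

### 4.2 States that never recur

Say that $X$ has *no repetitions* if $X_i\ne X_j$ almost surely for all $i\neq j$. Any two trials then differ in some detail, although cells of a finite state space still recur. This case includes every belief given by joint densities on a Euclidean space.

**Theorem 4.3.** *Suppose that Axioms 1 and 2 hold and that $X$ has no repetitions. Then, for every $t$, either $(X_1,\dots,X_t)$ is exchangeable or $X_{t+1}$ is independent of $(X_1,\dots,X_t)$. Hence the individual is Bayesian, or there is a fixed date after which her forecasts do not depend on the data.*

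### 4.3 Conditional exchangeability

Suppose now that the individual also judges the trials to be conditionally exchangeable. She then expects no drift in her own forecasts.

**Theorem 4.4.** *Suppose that Axioms 1 and 2 hold and that $X$ is conditionally exchangeable.*

1. *If $X$ has no repetitions, then the individual is Bayesian.*
2. *If Axiom 3 holds, then $\Pi$ is exchangeable. If Axiom 4 also holds, she is Bayesian.*

Part 2 has no threshold. It covers the patterns with few blocks that Theorem 4.1 leaves open, and it allows discoveries to stop with positive probability.

## 5 Unnoticed trials

Grant, Meneghel, and Tourky [2018] distinguish the *refinement* of old states from the *creation* of new ones. So far, an unaware observer has recorded every trial, possibly in a residual cell. Suppose instead that she records only the trials that fall in an event $B$, so that creating states enlarges $B$.

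Let $X^B$ list, in order, the terms of $X$ that lie in $B$. If there are only finitely many, complete the sequence with a dummy symbol. Coarsening always preserves conditional exchangeability. Passing to $X^B$ need not.

**Theorem 5.1.** *Suppose that $X$ has no repetitions. Then $X$ is exchangeable if and only if $X^B$ is conditionally exchangeable for every conceivable event $B$.*

Thus, if observers at all levels of awareness are right to judge their own data conditionally exchangeable, a process without repetitions must be stationary.

**Remark 5.2.** The absence of repetitions is needed. Let $\Theta$ be a Dirichlet process with nonatomic base measure $\nu$. Let $X_1$ be the location of its largest atom, and let $X_2,X_3,\dots$ be i.i.d. from $\Theta$. Then $\mathbb P[X_1=X_2]>\mathbb P[X_2=X_3]$, so $X$ is not exchangeable. If $\nu(B)>0$, the terms of $X^B$ after the first are i.i.d. given $\Theta$ and the first. Every term has law $\nu(\cdot\mid B)$, because the locations of the atoms are i.i.d. and independent of their sizes. Hence $X^B$ is conditionally exchangeable. If $\nu(B)=0$, it is constant.

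## 6 Bayesian interpretation

By de Finetti's theorem, a Bayesian in our sense updates a prior over the law of an i.i.d. process. By Kingman's theorem, an exchangeable $\Pi$ corresponds to a prior over the ranked long-run frequencies of states. The results therefore give conditions under which such priors exist. Under Axioms 1–4, an individual can avoid having a prior only by eventually ignoring what her past discoveries say about future ones. For a set of beliefs, the theorems apply to each member that satisfies their hypotheses. They do not prevent a Bayesian from learning a process that is in fact non-stationary.

Two restrictions should be kept in mind. First, Axiom 2 concerns all state spaces the individual might use. A single path of growing awareness is not enough. Let $X_i=(Y_i,U_i)$, where $Y$ is binary with forecasts given by an arbitrary function of its counts, and the $U_i$ are i.i.d. uniform and independent of $Y$. Forecasts are order invariant on every state space that reports $Y_i$ and finitely many digits of $U_i$. Yet the conclusion of Theorem 4.3 generally fails.

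Second, when states recur and Axiom 4 is dropped, our conclusions concern only the pattern. Take a Bayesian belief satisfying Axioms 3 and 4, and draw the first state from some $\nu'\ll\nu$ with $\nu'\neq\nu$. All forecasts after the first trial are unchanged, so Axioms 1–3 hold, but $X$ is not exchangeable. We do not classify beliefs about the identities of recurring states. We also leave open whether Axiom 4 is needed for the last assertion of Theorem 4.4.

## Appendix

## A A preliminary lemma

We color the blocks of a pattern at random, as in the divide and color models of Steif and Tykesson [2019]. *Colors* are positive integers, and a *word* is a finite string of colors. For a word $u$ of length $t$, let $\pi_u$ be the partition of $\{1,\dots,t\}$ by color. Write $\pi\preceq u$ if $u$ is constant on each block $J$ of $\pi$, and call its value there $u(J)$. Given simple functions $w=(w_c)$, one for each of finitely many colors, define
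$$Q_u(w)=\mathbb E\Big[\mathbf 1\{\Pi_t\preceq u\}\prod_{J\in\Pi_t}w_{u(J)}(X_J)\Big].$$
For functions measurable with respect to a fixed $\mathscr P_m$, this is a polynomial in their values.

**Lemma A.1.** *Under Axioms 1 and 2, if $u'$ is a rearrangement of $u$ and $v$ is any word, then*
$$Q_{uv}\,Q_{u'}=Q_{u'v}\,Q_u.\tag{2}$$

*Proof.* Since (2) is a polynomial identity, we may assume $w_c\ge0$ and $\sum_cw_c\le1$. For large $m$, color the cells of $\mathscr P_m$ independently. Use color $c$ with probability equal to the value of $w_c$ on the cell, and a spare color with the remaining probability. The nonempty color classes form a state space.

Let $q_u$ be the probability, given the coloring, that the first trials have the colors $u$. Then $q_{uv}q_{u'}=q_{u'v}q_u$. This is trivial if $q_uq_{u'}=0$, and otherwise follows by applying Axiom 2 to the letters of $v$ in turn.

Distinct states eventually lie in distinct cells, so $\mathbb Eq_u\to Q_u(w)$ as $m\to\infty$ by bounded convergence. Next, $\mathbb Eq_u^2$ is the probability that two independent copies of $X$ both show $u$ under the same coloring. By Axiom 1, the copies almost surely share no state. Hence $\mathbb Eq_u^2\to Q_u(w)^2$. Thus $q_u\to Q_u(w)$ in probability for every word $u$, and (2) follows. $\square$

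## B Proofs of Subsection 4.1

In this section and in Appendix D, each $w_c$ is a constant $\varepsilon_c$. Then
$$Q_u=\sum_{\pi\preceq u}P(\pi)\,\varepsilon^{b(\pi)},\qquad \varepsilon^{b}=\prod_c\varepsilon_c^{b_c},\tag{3}$$
where $b_c(\pi)$ is the number of blocks of color $c$. By Axiom 3, the term of lowest degree comes from $\pi_u$ and the term of highest degree from the partition into singletons.

Comparing the lowest terms in (2) gives
$$P(\pi_{uc})/P(\pi_u)=P(\pi_{u'c})/P(\pi_{u'})$$
for every color $c$. So forecasts of the pattern depend only on the block sizes $n=(n_1,\dots,n_k)$. Write $p_j(n)$ for the probability that the next trial joins block $j$, and $p_0(n)$ for the probability of a discovery. These probabilities do not depend on how the blocks are numbered.

Now suppose that $\Pi_t$ is not exchangeable. Among pairs of patterns of $t$ trials with equal block sizes and unequal probabilities, choose one with the largest number $k$ of blocks. Write it as $\pi_u,\pi_{u'}$, where $u'$ is a rearrangement of $u$ and color $c\in\{1,\dots,k\}$ occurs $\lambda_c$ times. Number the colors so that $m:=\lambda_1$ is the largest count. Only one pattern consists of singletons, so $m\ge2$ and $k\le t-1$.

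For each vector $b$ with $1\le b_c\le\lambda_c$, let
$$H_b=\{\Pi_t\preceq u,\ b(\Pi_t)=b\}.$$
On $\{\Pi_t\preceq u\}$, define the *record* of trials $t+1,\dots,T$ as follows. For each trial that repeats one of $X_1,\dots,X_t$, it reports only the color that $u$ gives to that state. It also reports the partition of the remaining trials by state. We call the blocks of that partition *late*.

**Lemma B.1.** *For every $T$, the law of the record given $H_b$ does not depend on $b$.*

*Proof.* Let $f_\pi(r)$ be the probability of the record $r$ given $\Pi_t=\pi$. For a word $v$ of length $T-t$,
$$Q_{uv}=\sum_{\pi\preceq u}P(\pi)\,\varepsilon^{b(\pi)}F_\pi(v),\qquad F_\pi(v)=\sum_r f_\pi(r)\,\gamma(r,v).$$
Here $\gamma(r,v)=0$ unless $v$ agrees with the colors reported in $r$ and is constant on its late blocks. In that case $\gamma(r,v)$ is the product, over the late blocks, of the $\varepsilon_c$ of their colors.

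The polynomial $F_\pi(v)$ depends only on the sizes and colors of the blocks of $\pi$. A permutation taking $u$ to $u'$ matches the refinements of $\pi_u$ with those of $\pi_{u'}$, preserving sizes and colors. By the maximality of $k$, matched proper refinements have equal probabilities. Therefore
$$Q_u-Q_{u'}=\big(P(\pi_u)-P(\pi_{u'})\big)\varepsilon_1\cdots\varepsilon_k\ne0,\qquad Q_{uv}-Q_{u'v}=(Q_u-Q_{u'})F_{\pi_u}(v).$$
By (2), it follows that $Q_{uv}=Q_uF_{\pi_u}(v)$. That is,
$$\sum_r\gamma(r,v)\Delta(r)=0,\qquad\text{where }\ \Delta(r)=\sum_{\pi\preceq u}P(\pi)\,\varepsilon^{b(\pi)}\big(f_\pi(r)-f_{\pi_u}(r)\big).$$

Given $r$, choose $v$ to agree with its reported colors and to give each late block its own color greater than $k$. Every other record $r'$ with $\gamma(r',v)\neq0$ has more late blocks than $r$. Downward induction on the number of late blocks gives $\Delta(r)=0$ for every $r$. The coefficient of $\varepsilon^b$ in this identity says that $r$ has probability $f_{\pi_u}(r)$ given $H_b$. $\square$

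*Proof of Theorem 4.1.* Fix $T\ge 2t^2$. Let $\beta_T=p_1(1,\dots,1)$, with $T$ ones. For block sizes $n$ with sum $T$, define
$$e_j(n)=p_j(n)-\beta_Tn_j\quad(j\ge1),\qquad e_0(n)=p_0(n)-(1-T\beta_T).$$
These numbers sum to zero, and they all vanish at $(1,\dots,1)$. Suppose that the theorem fails at $T$. Let $K\ge2t^2$ be the largest number of blocks for which some $e_j(n)$ is nonzero.

*Step 1: a system of linear relations.* Choose such an $n$ with $K$ blocks. It has a block of size at least two. At least two of the $e_j(n)$ are nonzero, so we can choose $j$, possibly $j=0$, with $e_j(n)\ne0$ and with some block other than $j$ of size at least two.

Keep the size of block $j$ fixed, and regard $e_j$ as a function $\varphi(\mu)$ of the multiset $\mu$ of the other block sizes. If $j=0$, then $\mu$ lists all the sizes. All multisets considered below have the same sum and the same number $N\ge K-1$ of parts. Each has a part of size at least two, and $\varphi$ is not identically zero.

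Choose $b\ne\lambda$ with $1\le b_c\le\lambda_c$. Suppose that $\mu$ contains disjoint groups of parts, where group $c$ has $b_c$ parts and total $M_c\ge\lambda_c$. A *redistribution* of $\mu$ replaces each group by any $b_c$ positive integers with total $M_c$. In particular, $\mu$ is a redistribution of itself. We claim that

> (∗) some linear combination of the values of $\varphi$ at all redistributions of $\mu$, with strictly positive coefficients, is zero.

To prove this, take a record $r$ up to date $T$ that reports color $c$ exactly $M_c-\lambda_c$ times. Let its late blocks be the ungrouped parts of $\mu$, together with block $j$ if $j\neq0$. By Lemma B.1 at dates $T$ and $T+1$, the expectation of $p_j$ given $H_b$ and $r$ does not depend on $b$. The same then holds for $e_j$.

Given $H_\lambda$ and $r$, the pattern has more than $K$ blocks, so this expectation is zero. Given $H_b$ and $r$, the possible multisets are exactly the redistributions of $\mu$. Each has positive probability by Axiom 3, because $b_c$ positive integers with total $M_c\ge\lambda_c$ can be reduced to $b_c$ positive integers with total $\lambda_c$. This proves (∗).

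*Step 2: $\varphi(\mu)=0$ if $\mu$ has at least $t^2$ parts equal to one.* In this step, for $c\ge2$, group $c$ consists of $\lambda_c$ ones. Such a group cannot be changed by a redistribution.

If $\mu$ has a part of size at least $m$, take that part as group 1. Then $\mu$ is its only redistribution, and (∗) gives $\varphi(\mu)=0$.

For $2\le s<m$, we show by induction that $\varphi(\mu)=0$ whenever $\mu$ has a part of size $s$ and at least $st$ ones. Let group 1 consist of that part and $m-s$ ones. Its total is $m$, and $b_1=m-s+1<m$. Every other redistribution has a part of size between $2$ and $s-1$, and at least $(s-1)t$ ones. For $s=2$ there is no other redistribution. The induction hypothesis and (∗) give $\varphi(\mu)=0$.

Since $m\le t$ and $\mu$ has a part of size at least two, these cases prove the claim.

*Step 3: conclusion.* Among multisets with $\varphi(\mu)\ne0$, choose one that maximizes the sum of the squares of its parts. By Step 2, it has fewer than $t^2$ ones.

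It has fewer than $k$ parts of size at least $m$. Otherwise, take $k$ of them as the groups, with $b=(1,\dots,1)$. Then $\mu$ is its only redistribution, which contradicts (∗).

Each size $s$ with $2\le s<m$ occurs at most $t-2$ times. Otherwise, take $b=(m-1,\lambda_2,\dots,\lambda_k)$ and fill the groups with $t-1$ parts of size $s$. The totals are large enough, since $s(m-1)\ge m$. Every other redistribution has a strictly larger sum of squares, so $\varphi$ vanishes there. This again contradicts (∗).

It follows that
$$N\le(t^2-1)+(t-2)+(t-2)^2<2t^2-1,$$
which contradicts $N\ge K-1$. $\square$

*Proof of Corollary 4.2.* The first assertion of part 1 is immediate from Theorem 4.1. Under Axiom 4, exchangeability of $\Pi$ implies that of $X$, because the blocks receive i.i.d. states. For part 2, some $\Pi_t$ is therefore not exchangeable. Every pattern compatible with a sample that has at least $2t^2$ distinct cells has at least $2t^2$ blocks. Given the sample and any such pattern, the forecast is (1). Averaging over the patterns completes the proof. $\square$

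## C Proof of Subsection 4.2

For simple functions, write $\langle g_1\cdots g_t\rangle=\mathbb E\prod_{i=1}^t g_i(X_i)$.

*Proof of Theorem 4.3.* Apply Lemma A.1 to words whose colors are all distinct. Since there are no repetitions, it shows that
$$\rho(w_1,\dots,w_t)=\frac{\langle w_1\cdots w_t\,g\rangle}{\langle w_1\cdots w_t\rangle}$$
is symmetric in $w_1,\dots,w_t$. Restrict all functions to be $\mathscr P_m$-measurable. For fixed $g$, the function $\rho$ is then rational in $t$ groups of variables and homogeneous of degree zero in each group.

Suppose that $X_{t+1}$ is not independent of $(X_1,\dots,X_t)$. For every large $m$, there is then a $g$ for which $\rho$ is not constant. Let $G$ be its denominator in lowest terms.

The polynomial $G$ divides the multilinear form $\langle w_1\cdots w_t\rangle$. A factor of a polynomial that is homogeneous in a group of variables is homogeneous in that group. Hence $G$ is multilinear in the groups indexed by some $I\subseteq\{1,\dots,t\}$ and does not involve the others. The set $I$ is nonempty, since otherwise $\rho$ would be a polynomial of degree zero.

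By unique factorization and the symmetry of $\rho$, permuting the groups multiplies $G$ by a constant. Hence $I=\{1,\dots,t\}$, and $G$ is proportional to $\langle w_1\cdots w_t\rangle$. So a permutation multiplies this form by a constant, which equals one, as is seen by setting every $w_i=1$. This holds for all large $m$, so $(X_1,\dots,X_t)$ is exchangeable.

Finally, if $X$ is not exchangeable, then $(X_1,\dots,X_t)$ is not exchangeable for any large $t$. This gives the last assertion. $\square$

## D Proof of Subsection 4.3

*Proof of Theorem 4.4.* 1. Suppose that $X$ is not exchangeable. By Theorem 4.3, $X_{t+1}$ is independent of the past for all large $t$. Conditional exchangeability implies that $(X_1,\dots,X_n,X_{n+1})$ has the law of $(X_1,\dots,X_n,X_{t+1})$ for $t\ge n$. Hence $X$ is i.i.d., a contradiction.

2. It suffices to prove that $\Pi$ is exchangeable. Suppose that it is not. Write $|n|$ for the sum of the block sizes. Let $n^a$ denote the sizes after one more trial in block $a$, where $n^0$ has a new block of size one. Conditional exchangeability gives, for each block $j$ of $n$,
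$$p_j(n)=\sum_{a\ge0}p_a(n)\,p_j(n^a).\tag{4}$$

*Step 1: the rule is Dirichlet when there are many blocks.* Theorem 4.1 and (4) give $\beta_T=\beta_{T+1}(1+\beta_T)$ for all large $T$. Hence $\beta_T=1/(\alpha+T)$ for all large $T$, where $\alpha>0$ by Axiom 3. For every $n$ and $j\ge1$, define
$$d_j(n)=(\alpha+|n|)\,p_j(n)-n_j.$$
Then $|d_j(n)|\le\alpha+|n|$, and (4) becomes
$$d_j(n)=\sum_{a\ge0}p_a(n)\,d_j(n^a).\tag{5}$$
If $d$ vanished everywhere, $\Pi$ would be the pattern of the Dirichlet rule and hence exchangeable. Since $d$ vanishes when there are many blocks, there is a largest $K\ge1$ such that $d(n)\ne0$ for some $n$ with $K$ blocks.

Call a vector of color counts *symmetric* if the polynomial $Q_u$ is the same for all words $u$ with these counts. In that case $P(\pi_u)$ is also the same for all of them. By (2), a vector that is not symmetric remains so when counts are increased or colors are added.

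*Step 2: if $n$ has $K$ blocks and $d(n)\ne0$, then $n$ is symmetric.* Let $u$ have counts $n$, and let $d_j(n)\neq0$. The Dirichlet rule applies at every proper refinement of $\pi_u$. Therefore
$$(\alpha+|n|)\frac{Q_{uj}}{Q_u}=n_j+\alpha\varepsilon_j+\Big(d_j(n)-\varepsilon_j\sum_{i=1}^Kd_i(n)\Big)\frac{P(\pi_u)\,\varepsilon_1\cdots\varepsilon_K}{Q_u}.$$
By (2), the polynomial $Q_u/P(\pi_u)$ does not depend on the order of $u$. Neither does the highest coefficient of $Q_u$, by (3). Hence neither $P(\pi_u)$ nor $Q_u$ depends on the order.

*Step 3: every vector of $K$ positive counts is symmetric.* Suppose not. By Step 2, $d$ then vanishes on an orthant $\{n\ge\ell\}$ of vectors of $K$ positive counts. Choose such an $\ell$ with the smallest sum. By the choice of $K$, we have $\ell\ne(1,\dots,1)$, so we may assume $L:=\ell_1-1\ge1$. Take $n$ with $n_1=L$ and $n_i\ge\ell_i$ for $i\ge2$. We show that $d(n)=0$, which contradicts the choice of $\ell$.

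Let $u$ have counts $n$, and iterate (5) up to a date $T>2|n|$. A path contributes nothing if it has a discovery, if color 1 recurs, or if its final counts are not symmetric. Thus
$$P(\pi_u)\,|d_j(n)|\le(\alpha+T)\sum_vP(\pi_{uv}),\tag{6}$$
where $v$ ranges over the words of length $T-|n|$ in the colors $2,\dots,K$ for which the counts of $uv$ are symmetric.

Delete the $L$ occurrences of color 1 from $uv$, and reinsert them as a consecutive run starting at a position $i$ with $T/2<i\le T-L+1$. By symmetry, the probability of the pattern is unchanged. Distinct pairs $(v,i)$ give distinct words, and each pattern comes from at most $K!$ words. In each resulting pattern, the $K$-th discovery occurs at date $i$. Writing $\tau\le\infty$ for the date of the $K$-th discovery, we obtain
$$(T/2-L)\sum_vP(\pi_{uv})\le K!\;\mathbb P[T/2<\tau\le T].$$
The right side tends to zero as $T\to\infty$. Hence so does the right side of (6), and $d(n)=0$.

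It follows that every vector with at most $K$ colors is symmetric.

*Step 4: conclusion.* We show that swapping two adjacent letters of a word never changes the probability of its pattern. Forecasts depend only on block sizes, so it suffices to compare $hab$ with $hba$, where $h$ is a word and $a\ne b$.

If $hab$ has at most $K$ colors, Step 3 applies. If $h$ has more than $K$ colors, the Dirichlet rule gives equality. If neither $a$ nor $b$ occurs in $h$, the two patterns coincide. In the remaining case, $h$ has exactly $K$ colors, with counts $n$, and contains $a$, say, but not $b$. We must prove that
$$p_a(n)\,p_0(n^a)=p_0(n)\,p_a(n^0).\tag{7}$$

If $K=1$, this is (4). If $K\ge2$, let $c$ be another color of $h$. Step 3 gives $Q_{hac}=Q_{hca}$. Each proper refinement of $\pi_h$ contributes equally to the two sides, since the Dirichlet rule applies from then on. So the contributions of $\pi_h$ are equal as well. Divide them by $P(\pi_h)\varepsilon_1\cdots\varepsilon_K$. The coefficients of the monomial $\varepsilon_c$ are then the two sides of (7).

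Adjacent swaps generate all rearrangements. Thus $\Pi$ is exchangeable, a contradiction. $\square$

## E Proof of Section 5

*Proof of Theorem 5.1.* If $X$ is exchangeable, de Finetti's theorem shows that every $X^B$ is exchangeable. Conversely, suppose that every $X^B$ is conditionally exchangeable.

*Step 1: random deletion.* Let $v$ be simple with $0\le v\le1$. Let $0\le\eta<1$ and $w=1-\eta v$. Form $Y$ by retaining each $X_i$ with probability $w(X_i)$, independently given $X$. We claim that $Y$ is conditionally exchangeable.

For large $m$, let $B_m$ include each cell of $\mathscr P_m$ independently, with probability equal to the value of $w$ on it. The conditions in Definition 2.1 are linear in the law, so the mixture $X^{B_m}$ satisfies them. When $X_1,\dots,X_N$ lie in distinct cells, their retention decisions have the same law in the two constructions. This event has probability tending to one as $m\to\infty$. The probability that $Y$ retains fewer than $n$ of the first $N$ terms tends to zero as $N\to\infty$. Hence the first $n$ terms of $X^{B_m}$ converge in total variation to those of $Y$. This proves the claim.

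*Step 2: expansion in $\eta$.* Extend the notation $\langle\cdot\rangle$ of Appendix C linearly to series of strings of simple functions. Let $\mathbf 1$ be the constant function, $\emptyset$ the empty string, and $v^r$ the string of $r$ copies of $v$. Put $R=\sum_{r\ge0}\eta^rv^r$. Summing over the deleted terms gives the absolutely convergent expansion
$$\mathbb E\prod_{i=1}^n(g_i/w)(Y_i)=\langle Rg_1Rg_2\cdots Rg_n\rangle.$$
Conditional exchangeability of $Y$ therefore yields
$$\langle Rg_1\cdots Rg_n\,Rg\rangle=\langle Rg_1\cdots Rg_n\,RwRg\rangle.$$
Since $\eta vR=R-\emptyset$, we have $RwR=R+R(\mathbf 1-\emptyset)R$. Thus
$$\langle Rg_1\cdots Rg_n\,R(\mathbf 1-\emptyset)Rg\rangle=0.$$
The coefficient of $\eta^r$ is $\langle g_1\cdots g_n(\mathbf 1-\emptyset)v^rg\rangle$, plus terms of the same form with a smaller exponent and a longer initial string. By induction on $r$,
$$\langle a\,\mathbf 1\,v^rg\rangle=\langle a\,v^rg\rangle\tag{8}$$
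for every string $a$ and every $r\ge0$.

*Step 3: passage to the limit.* Taking $B=\mathbb X$ shows that $X$ is conditionally exchangeable. Let $\mathscr G_N=\sigma(X_1,\dots,X_N)$, and let $V_f$ be the limit of the bounded martingale $\mathbb E[f(X_{N+1})\mid\mathscr G_N]$. Then $V_f$ is linear in $f$, and $f(X_{N+1})-V_f$ has conditional mean zero given $\mathscr G_N$.

If $Z$ is a bounded function of $X$, and the $A_N$ are uniformly bounded and $\mathscr G_N$-measurable, then
$$\mathbb E\big[A_N\,(f(X_{N+1})-V_f)\,Z\big]\to0.$$
Indeed, the expectation is zero when $Z$ is replaced by $\mathbb E[Z\mid\mathscr G_N]$, which converges to $Z$ in $L^1$.

Let $a=g_1\cdots g_n$ and $A=\prod_ig_i(X_i)$. By (8), we may insert arbitrarily many copies of $\mathbf 1$ after $a$. Applying the preceding limit to the remaining factors, from right to left, gives
$$\langle a\,v^rg\rangle=\mathbb E[A\,V_v^r\,V_g].\tag{9}$$

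*Step 4: polarization.* Define $D(f;Z)=\mathbb E[A\,(f(X_{n+1})-V_f)\,Z]$. Apply (9) to $a$ with exponent $r+1$, and to $av$ with exponent $r$. The left sides coincide, so
$$D(v;V_v^rV_g)=0.\tag{10}$$
This identity is polynomial in $v$ and hence holds for all simple $v$. In particular, $D(v;V_v^{r+1})=0$. Differentiating in the direction $g$ gives
$$D(g;V_v^{r+1})+(r+1)\,D(v;V_v^rV_g)=0.$$
By (10), $D(g;V_v^{r+1})=0$. Polarization yields $D(g;V_{f_1}\cdots V_{f_s})=0$ for all simple $f_1,\dots,f_s$. The case $s=0$ holds by Step 3.

We can now replace the factors of $\prod_ig_i(X_i)$ by the $V_{g_i}$ one at a time, from last to first:
$$\langle g_1\cdots g_n\rangle=\mathbb E[V_{g_1}\cdots V_{g_n}].$$
The right side is symmetric, so $X$ is exchangeable. $\square$
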